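# Critic Overfitting as Implicit Regularization in Deep Minimax Nonparametric IV Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limit of the unpenalized minimax estimator for nonparametric instrumental-variable (IV) regression when both players are bounded ReLU networks of the same size. We assume a joint density that is Hölder in the instrument and a score with a sub-Gaussian envelope. For all but a vanishing fraction of architectures in the standard scaling range, overfitting by the critic creates a second objective, the mean squared score. Under an approximation condition, global minimizers therefore approach the solutions of an explicit linear program over randomized curves.

For the mean score, bounded completeness and Hölder smoothness then give $L^2$ consistency at every degree of ill-posedness, with no penalty or smoothness constraint on the fit. Somewhat deeper networks attain the optimal rate for severely ill-posed problems, under a source condition on the confounding bias.

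For the fixed-bandwidth logistic quantile score, take a complete design with errors independent of regressor and instrument. The estimator is consistent for the smoothed target if the smoothed error density is log-concave. At levels where the log-density has positive curvature, it leaves every compact subset of $L^2$. The expectile estimator can fail in the same way at every level other than $1/2$.

## 1 Introduction

Let $Y$ be an outcome, $X$ a possibly endogenous regressor, and $Z$ an instrument. Mean, expectile, and quantile IV regression each seek a function $f_0$ with
$$\mathbb E[\psi\{Y-f_0(X)\}\mid Z]=0 \tag{1}$$
for a suitable score $\psi$. Conditioning on $Z$ averages out fast oscillations in $x$. A curve can therefore nearly solve (1) while staying far from $f_0$.

Consistency theorems exclude such curves by regularization. The classical devices are compact parameter sets, Tikhonov penalties, and sieves that grow slowly relative to the ill-posedness (Newey & Powell, 2003; Hall & Horowitz, 2005; Blundell et al., 2007; Chen & Pouzo, 2012). Structural guarantees for neural estimators also penalize or constrain a norm of the fit (Bennett et al., 2023; Kim et al., 2025; Kang et al., 2026).

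Anonymous (2027) analyzes a neural minimax estimator that uses none of these devices. That paper bounds its moment risk. It obtains $L^2$ rates only after *assuming* that the fit lies in a fixed compact ellipsoid with probability tending to one. Its networks can oscillate at frequencies polynomial in $n$, so the class does not enforce this localization. We ask whether the estimator recovers $f_0$ at all.

The answer depends on the score. A rich critic fits noise, and the amount it fits is proportional to the size of the score. Among curves that solve (1), the criterion thus prefers those with the smallest mean squared score. Our results concern global minimizers under Assumption 2.1. Except for Proposition 4.1, they exclude a vanishing fraction of architectures, which does not depend on the data distribution. The contributions are:

- **An exact implicit objective.** We expand the empirical criterion with its sharp leading constant (Theorem 4.1). This characterizes the limit of the estimator whenever a solution of the limiting program can be approximated well enough by the networks (Theorem 4.2).
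- **Structural recovery without a penalty.** For the mean score, bounded completeness and a Hölder target imply $L^2$ consistency, whatever the singular values (Theorem 4.3). We also give rates. Series two-stage least squares with a comparable number of terms is inconsistent in a design where the neural estimator is consistent (Proposition 5.1).
- **Failure for nonlinear scores.** The expectile and fixed-bandwidth quantile estimators can oscillate with nonvanishing amplitude in smooth, globally identified models (Theorem 4.4). For the quantile score with independent errors, log-concavity of the smoothed error density is the exact condition for consistency at all levels.

### 1.1 Paper organization

Sections 2 and 3 set up the model and the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Appendices A–D contain related work, a proof sketch, the proofs, and the external results used.

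## 2 Preliminaries

The data are $n$ i.i.d. copies of $(Y,X,Z)\in\mathbb R\times[0,1]^d\times[0,1]^p$, with law $P$ and empirical measure $P_n$. Put $d_{\max}=\max(d,p)$. We write $\|\cdot\|_2$ for the $L^2(P)$ norm and $\mathcal H^s$ for the Hölder space of order $s$ on $[0,1]^d$. All candidate curves and critics are bounded by a fixed $B>0$. Constants $c,C>0$ do not depend on $n$, and $n$ is sufficiently large throughout.

Let $T\delta=\mathbb E\{\delta(X)\mid Z\}$. *Bounded completeness* means that $T$ is injective on bounded functions.

**Scores.** Fix $\tau\in(0,1)$. Let $\omega_\tau(u)=\tau\mathbf 1\{u>0\}+(1-\tau)\mathbf 1\{u\le0\}$ and $G(t)=(1+e^{-t})^{-1}$. The mean, expectile, and smoothed quantile scores are
$$\psi(u)=u,\qquad \psi(u)=2\omega_\tau(u)u,\qquad \psi(u)=\tau-G(-u/h)\quad(h\ge 1/n).$$
For $|f|\le B$, set $\vartheta_f=\psi\{Y-f(X)\}$ and
$$R(f)=\mathbb E\,\big|\mathbb E(\vartheta_f\mid Z)\big|,\qquad V(f)=\mathbb E\,\vartheta_f^2 .$$
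The envelope $\bar\psi(y)=\sup_{|t|\le B}|\psi(y-t)|$ grows linearly for the first two scores and is at most one for the third.

**Assumption 2.1 (Design).** *The observation has a Lebesgue density $\rho$. For some $K<\infty$ and $\alpha\in(0,1]$, and all $z,z'$,*
$$\iint e^{\bar\psi(y)^2/K}\rho(y,x,z)\,dy\,dx\le K,$$
$$\iint\{1+\bar\psi(y)^2\}\,|\rho(y,x,z)-\rho(y,x,z')|\,dy\,dx\le K|z-z'|^\alpha .$$

The assumption allows any degree of ill-posedness. It excludes coordinates shared by $X$ and $Z$.

**Gaussian width.** Let $\mathbb W$ be the isonormal Gaussian process on $L^2([0,1]^p,dz)$. For a class $\mathcal V$ and a bounded function $v\ge0$, put
$$w(\mathcal V,v)=\mathbb E\sup_{g\in\mathcal V}\mathbb W(g\sqrt v),\qquad w(\mathcal V)=w(\mathcal V,1).$$

## 3 Method

### 3.1 The minimax estimator

Let $\mathcal N_r(W,D,S)$ consist of the restrictions to $[0,1]^r$ of ReLU networks $\mathbb R^r\to[-B,B]$ with width at most $W$, at most $D$ affine layers, and at most $S$ nonzero parameters. Each parameter is bounded by $\mathcal B_n$. Both players use the same architecture: $\mathcal F=\mathcal N_d(W,D,S)$ and $\mathcal G=\mathcal N_p(W,D,S)$. Define
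$$\widehat{\mathcal L}_{\mathcal V}(f)=\sup_{g\in\mathcal V}|P_n\{\vartheta_f\,g(Z)\}|,\qquad \widehat{\mathcal L}=\widehat{\mathcal L}_{\mathcal G},\qquad \widehat f\in\operatorname*{argmin}_{f\in\mathcal F}\widehat{\mathcal L}(f).$$
This is the estimator of Anonymous (2027).

### 3.2 The relaxed program

Limits of oscillating functions are described by Young measures (Ball, 1989). A *randomized curve* $\nu$ is the law of a pair $(X,A)$, where $X\sim P_X$ and $A\in[-B,B]$. Given $X$, the value $A$ is drawn independently of $(Y,Z)$. A function $f$ corresponds to $A=f(X)$.

Under weak convergence, the set $\mathcal Y$ of randomized curves is a compact metric space. Extend $R$ and $V$ to $\mathcal Y$ by replacing $f(X)$ with $A$. Call $\nu$ *feasible* if $R(\nu)=0$. The relaxed program is
$$\text{minimize }\ \mathbb E\,\psi(Y-A)^2\quad\text{subject to}\quad \mathbb E\{\psi(Y-A)\mid Z\}=0. \tag{2}$$
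It is linear in $\nu$. We denote its solution set by $\mathcal Y^*$.

## 4 Theoretical analysis

### 4.1 Network scaling

Fix $\zeta>0$ and put
$$\gamma=\frac{d_{\max}}{d_{\max}+2\zeta},\qquad \varepsilon_n=n^{-(1-\gamma)/2},\qquad c_0=\frac{\alpha\min(\gamma,1-\gamma)}{32(p+1)}.$$
With $C_0$ a sufficiently large constant, take
$$W_n\asymp\mathcal B_n\asymp n^\gamma,\qquad S_n\asymp n^\gamma\log n,\qquad C_0\log n\le D_n\le n^{c_0}. \tag{3}$$
The case $D_n\asymp\log n$ is the scaling of Anonymous (2027).

Let $\mathcal A_n$ be the set of integer triples in $[W_n,2W_n]\times[D_n,2D_n]\times[S_n,2S_n]$. For $(W,D,S)\in\mathcal A_n$, put
$$\mathcal G^\pm=\mathcal N_p\big(W\pm2,\ D\pm4,\ S\pm\lceil n^{\gamma/2}\rceil\big),\qquad \kappa_n=\frac{w(\mathcal G)}{\sqrt n},\qquad \eta_n=D_n^{-1/2}.$$
Call the architecture *regular* if $w(\mathcal G^+)\le(1+\eta_n)\,w(\mathcal G^-)$. This property involves neither $P$ nor the score.

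**Lemma 4.1 (Almost every architecture is regular).** *The fraction of $\mathcal A_n$ that is not regular is at most $CD_n^{-1/2}\log D_n$. Every architecture in $\mathcal A_n$ has $c\,\varepsilon_n\sqrt{\log n}\le\kappa_n\le C\varepsilon_nn^{c_0}$.*

In particular, a triple drawn uniformly from $\mathcal A_n$ is regular with probability tending to one.

### 4.2 The implicit objective

**Theorem 4.1 (Expansion of the criterion).** *Suppose Assumption 2.1 holds and the architecture is regular. Let $f^\circ\in\mathcal F$ be deterministic. With probability at least $1-C/n$:*

*(a) $\widehat{\mathcal L}(f)\ge\kappa_n\{V(f)^{1/2}-C\eta_n\}$ for all $f\in\mathcal F$;*

*(b) $\widehat{\mathcal L}(f^\circ)\le\kappa_n\{V(f^\circ)^{1/2}+C\eta_n\}+B\,R(f^\circ)$;*

*(c) $R(f)\le Cn^{-c_0}\{1+\widehat{\mathcal L}(f)/\kappa_n\}$ for all $f\in\mathcal F$.*

*The constant depends only on $K,\alpha,B,d,p,\zeta$ and the constants in (3).*

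The same factor $\kappa_n$ appears in (a) and (b). Thus the structural network cannot cancel a fixed fraction of the noise that the critic fits, although it has as many parameters as the critic.

Now hold the score fixed, including $h$. A sequence $\widehat f\in\mathcal F$ is a *near-minimizer* if $\widehat{\mathcal L}(\widehat f)\le\min_{\mathcal F}\widehat{\mathcal L}+o_P(\kappa_n)$. Exact minimizers are included. A feasible $\nu$ is *reachable* if there are deterministic $f_n\in\mathcal F$ with $f_n\to\nu$ in $\mathcal Y$ and $R(f_n)=O(\varepsilon_n)$.

**Lemma 4.2 (Reachability).** *Every feasible function in $\mathcal H^\zeta$ is reachable. Every feasible randomized curve is reachable if $\zeta\le\alpha d_{\max}/(d+1)$ and*
$$\iint\{1+\bar\psi(y)\}\,|\rho(y,x,z)-\rho(y,x',z)|\,dy\,dz\le K|x-x'|^\alpha. \tag{4}$$

**Theorem 4.2 (Limit of the estimator).** *Suppose Assumption 2.1 holds, the architectures are regular, and the score is fixed. Let $\widehat f$ be a near-minimizer.*

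1. *If $\nu^\circ$ is reachable, then $R(\widehat f)=o_P(1)$ and $V(\widehat f)\le V(\nu^\circ)+o_P(1)$.*
2. *If some element of $\mathcal Y^*$ is reachable, then $\operatorname{dist}(\widehat f,\mathcal Y^*)\to0$ in probability. Conversely, each reachable element of $\mathcal Y^*$ is the limit of a near-minimizer.*
3. *If $\mathcal Y^*$ consists of one reachable function $f^\dagger$, then $\|\widehat f-f^\dagger\|_2\to0$ in probability.*

### 4.3 IV mean regression

Let $\mathcal I=\{f:|f|\le B,\ \mathbb E[Y-f(X)\mid Z]=0\}$ be nonempty. Let $f^\dagger$ be the $L^2(P_X)$ projection of $\mathbb E(Y\mid X)$ onto this closed convex set. Under bounded completeness, $\mathcal I=\{f_0\}$ and $f^\dagger=f_0$.

**Theorem 4.3 (Structural recovery without a penalty).** *Use the mean score. Suppose Assumption 2.1 holds and the architectures are regular.*

1. *If $f^\dagger$ is reachable, in particular if $f^\dagger\in\mathcal H^\zeta$, then every near-minimizer satisfies $\|\widehat f-f^\dagger\|_2\to0$ in probability.*
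2. *Let $f_0\in\mathcal I\cap\mathcal H^{\zeta'}$ with $\zeta'>\zeta$. Put $b=\mathbb E(Y\mid X)-f_0$ and $c_1=\gamma(\zeta'-\zeta)/d_{\max}$. With probability at least $1-C/n$, every exact minimizer satisfies*
$$\|\widehat f-f_0\|_2^2\le C\inf_{g\in L^2(P_Z)}\big\{\|b-T^*g\|_2^2+n^{-c_0}\|g\|_2\big\}+C\big(D_n^{-1/2}+n^{-c_1}\big). \tag{5}$$
3. *Suppose in addition that $T$ is compact and injective, with singular system $(\sigma_j,u_j,v_j)$. If $\sigma_j^{-1}\le C\exp(c_2j^a)$ and $\sum_jj^{2\beta}\langle b,u_j\rangle^2\le C$ for some $a,\beta,c_2>0$, then on the same event*
$$\|\widehat f-f_0\|_2\le C\big\{(\log n)^{-\beta/a}+D_n^{-1/4}\big\}.$$

Part 1 uses no localization, link, or source condition. It also names the limit when the model is not identified.

In part 3, the single choice $D_n=\lceil e^{\sqrt{\log n}}\rceil$ gives the rate $(\log n)^{-\beta/a}$ for all $a$ and $\beta$. This is the rate that Anonymous (2027, Theorem 4.2) obtains by assuming localization, and Section 5 shows that it cannot be improved in general. Our source condition is placed on the confounding bias $b$. It holds whenever both $f_0$ and $\mathbb E(Y\mid X)$ satisfy it.

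If the critic is the larger network, consistency holds without excluding any architecture.

**Proposition 4.1 (Every critic architecture).** *Use the mean score. Suppose Assumption 2.1 and bounded completeness hold, and the density of $(X,Z)$ is bounded away from zero. Let $f_0\in\mathcal I\cap\mathcal H^{\zeta'}$ with $\zeta'>\zeta$. Give $\mathcal G$ any architecture in $\mathcal A_n$. Scale $\mathcal F$ as in (3) with $\zeta'$ in place of $\zeta$ and depth of order $\log n$. Then every near-minimizer satisfies $\|\widehat f-f_0\|_2\to0$ in probability.*

### 4.4 IV expectile and quantile regression

Since $G'=G(1-G)$, the smoothed quantile score satisfies
$$\psi(u)^2=\tau(1-\tau)+(2\tau-1)\psi(u)-G'(u/h). \tag{6}$$
On the feasible set, program (2) therefore maximizes $\mathbb E\,G'\{(Y-A)/h\}$, which is the objective of kernel modal regression. A randomized curve can do better on this objective than $f_0$.

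Say that $\widehat f$ *escapes* if, for every compact $\mathcal U\subset L^2(P_X)$, there is $c>0$ with $\mathbb P\{\inf_{f\in\mathcal U}\|\widehat f-f\|_2\ge c\}\to1$.

**Theorem 4.4 (Recovery or escape).** *Let $Y=f_0(X)+U$, with $U$ independent of $(X,Z)$ and $\mathbb E\psi(U)=0$. Let $f_0\in\mathcal H^\zeta$ with $\|f_0\|_\infty<B$. Suppose Assumption 2.1 and bounded completeness hold, $(X,Z)$ has a Lipschitz density, and the architectures are regular. Then $f_0$ is the only bounded measurable solution of (1), and the following hold for every near-minimizer.*

1. *Use the quantile score with fixed $h$. Let $p_h$ be the density of $U+h\xi$, where $\xi$ is an independent standard logistic variable. If $p_h$ is log-concave, then $\|\widehat f-f_0\|_2\to0$ in probability. If $(\log p_h)''(0)>0$, then $\widehat f$ escapes.*
2. *Use the expectile score, and let $U$ have a continuous density $p_U$. Then $\widehat f$ escapes if*
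$$(2\tau-1)^2\,\tau\,\mathbb E(U_+)\,p_U(0)>\mathbb E\{\omega_\tau(U)\}\,\mathbb E\{\omega_\tau(U)^2\}. \tag{7}$$
*For every $\tau\ne1/2$, some two-component Gaussian mixture satisfies (7) and $\mathbb E\psi(U)=0$.*

In part 1, $f_0$ is the smoothed target, which here differs from the structural quantile by a constant. Changing $\tau$ recenters $U$ and moves the origin through every point of $p_h$. So, with $B$ large enough to contain the target, the estimator is consistent at all levels if and only if $p_h$ is log-concave. Gaussian and Laplace errors meet this condition. Student errors do not, because a log-concave density has all moments.

Part 2 shows that the localization hypothesis of Anonymous (2027, Theorem 4.2) can fail with probability tending to one for the expectile estimator, whichever ellipsoid is chosen.

**Remark 4.1 (Vanishing bandwidth).** Let $1/n\le h\to0$, and let the density of $Y$ given $X$ be bounded. By (6), $V(f)\to\tau(1-\tau)$ whenever $R(f)\to0$. Under the conditions of Theorem 4.1, it follows that every deterministic sequence $f_n\in\mathcal F$ with $R(f_n)=O(\varepsilon_n)$ is a near-minimizer. The first-order regularization disappears. We do not determine the behavior of exact minimizers in this regime.

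## 5 Examples

**A Gaussian design.** Let $d=p$, and let $Z$ have a smooth, positive, periodic density $p_Z$. Let $N\sim N(0,I_d)$ and $\xi\sim N(0,1)$ be independent of each other and of $Z$. Set
$$X=(Z+N)\bmod 1,\qquad Y=f_0(X)+\varrho^\top N+\xi, \tag{8}$$
where $|f_0|\le B$ and $f_0\in\mathcal H^{\zeta'}$ with $\zeta'>\zeta$. This is a periodic analogue of the mean design simulated by Anonymous (2027). Assumption 2.1 holds with $\alpha=1$. The problem is severely ill-posed, since $T$ multiplies frequency $j$ by $e^{-2\pi^2|j|^2}$.

For smooth periodic $\delta$, two integrations by parts give
$$\langle b,\delta\rangle=\mathbb E\{\varrho^\top\nabla T\delta(Z)\}=-\mathbb E\{T\delta(Z)\,\varrho^\top\nabla\log p_Z(Z)\}.$$
Hence $b$ lies in the range of $T^*$. With $D_n=\lfloor n^{c_0}\rfloor$, inequality (5) gives the polynomial bound $\|\widehat f-f_0\|_2^2=O_P(n^{-c_0/2}+n^{-c_1})$.

Linear sieves with equally many terms on both sides behave differently.

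**Proposition 5.1.** *In design (8) with $d=1$, let $\widetilde f$ be two-stage least squares using trigonometric polynomials of degree at most $J\asymp n^\gamma$ in both $X$ and $Z$. Then $\liminf_n\mathbb P(\|\widetilde f-f_0\|_2\ge c)\ge1/2$ for some $c>0$.*

**Optimality of the logarithmic rate.** We follow the reduction of Chen & Reiss (2011). Take $(X,Z)$ as in (8), with $d=1$ and $Z$ uniform, so that $a=2$. Let $Y=(Tf)(Z)+\xi$, where $f$ is either $0$ or $cJ^{-\beta}\cos(2\pi Jx)$ and $J=\lceil\sqrt{\log n}\rceil$.

Here $b=T^*Tf-f$. For $\beta\ge\zeta'$, both laws therefore satisfy the hypotheses of Theorem 4.3(3) with constants free of $n$. The Kullback–Leibler divergence between the two samples tends to zero. By Le Cam's two-point bound, no estimator has error $o_P\{(\log n)^{-\beta/2}\}$ under both laws.

## 6 Conclusion

Under our assumptions, an overfitting deep critic selects among the relaxed solutions of a moment restriction by minimizing the mean squared score. For the mean score this removes oscillations and yields structural consistency without a penalty. For nonlinear scores it can reward oscillations. The three estimators obey the same moment-risk bound and yet have different structural limits.

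Our polynomial exponents are small, and we do not claim optimal rates in mildly ill-posed problems. Other open cases are the exceptional architectures when the two networks have equal size, covariates shared by $X$ and $Z$, and finite-step penalized training.

# Appendix

## A Related work

Dikkala et al. (2020) bound the projected error of minimax estimators. Structural guarantees for flexible classes come from an $L^2$ penalty (Bennett et al., 2023; Tan & Syrgkanis, 2026), control of a Besov norm (Kim et al., 2025), or a Sobolev penalty (Kang et al., 2026). These methods give better exponents than ours in mildly ill-posed problems. They do not describe the unpenalized estimator.

It is classical that many instruments pull two-stage least squares toward ordinary least squares (Bekker, 1994). The closest precedent for our mechanism is Han & Phillips (2006). They show, for a finite-dimensional parameter, that the variance of many moments enters the limiting GMM objective. Van der Laan et al. (2025) study the many-weak-instrument regime for nonparametric models. In linear models, the PULSE estimator of Jakobsen & Peters (2022) explicitly minimizes prediction error subject to an IV constraint. For the mean score, program (2) is a nonparametric population counterpart of their problem. To our knowledge, the exact implicit objective of a neural critic and its consequences for ill-posed inversion are new.

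The proofs borrow the sawtooth networks of Telgarsky (2016) and the soft-maximum form of Lindeberg's method (Chatterjee, 2006; Chernozhukov et al., 2013). The fact that a norm can have a much thinner lower tail than upper tail is the theme of Klartag & Vershynin (2007).

## B Proof sketch

For a fixed curve that nearly solves (1), the criterion is close to $n^{-1/2}w(\mathcal G,v_f)$, where $v_f$ is the density of the measure $\mathbb E(\vartheta_f^2;Z\in dz)$. Two difficulties remain.

First, the width of a deep network class is not known to leading order. Small networks can, however, transport $v_f\,dz$ approximately to a multiple of Lebesgue measure and back. For regular architectures the width therefore depends on $v_f$ essentially through its total mass $V(f)$.

Second, the usual deviation bound, made uniform over $\mathcal F$, is at least as large as the criterion itself. By folding the input and multiplying by Walsh signs, we place many mutually orthogonal copies of $\mathcal G^-$ inside $\mathcal G$. Their average has almost the full width but a vanishing $L^2$ radius, so it concentrates uniformly over $\mathcal F$.

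## C Proofs

Put $H=n^{\gamma+2c_0}$ and $\Delta_n=(H/n)^{2/3}+\sqrt{(\log n)/n}$. Let $k$ be a power of two with $k\asymp n^{8c_0/\alpha}$. Since $\sqrt{H/n}=n^{c_0}\varepsilon_n$, the definition of $c_0$ gives
$$k^{p+1}\le Cn^{\gamma/4},\qquad k^{-\alpha/2}+\frac{\Delta_n+\sqrt{H/(nk)}}{\varepsilon_n}+k^p\sqrt{H/n}\,\log n\le Cn^{-c_0}. \tag{9}$$

By (D1), every subset of $\mathcal F$ or $\mathcal G$ has a uniform $n^{-3}$-net with at most $e^H$ elements. The net can be chosen symmetric under $g\mapsto-g$ when the subset is. Every score is $n$-Lipschitz. Moving $f$ to a nearest net point therefore changes $\widehat{\mathcal L}(f)$ and $V(f)^{1/2}$ by $O(n^{-2})$.

Define
$$m_f(z)=\iint\psi\{y-f(x)\}\rho\,dy\,dx,\qquad v_f(z)=\iint\psi\{y-f(x)\}^2\rho\,dy\,dx .$$
By Assumption 2.1, both functions are bounded and $\alpha$-Hölder, uniformly over $|f|\le B$. Also $R(f)=\int|m_f|$ and $V(f)=\int v_f$. The event $\mathcal E=\{\max_i\bar\psi(Y_i)\le\log n\}$ has probability at least $1-C/n$.

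In the network constructions we use that multiplying an output by a factor at most $n^C$ costs $O(1)$ layers of two units, because $\mathcal B_n\asymp n^\gamma$.

### C.1 Proof of Lemma 4.1

Let $J=\lfloor cn^\gamma\log n\rfloor$. Let $\phi_1,\dots,\phi_J$ be disjoint hat functions of $z_1$ with height $B$ and base $1/J$. For any choice of signs, $J^{-1}\sum_i\pm\phi_i$ is a sum of $3J$ hinges with bounded coefficients. Spread these hinges over $\lceil\log n\rceil$ layers, carry $z_1$ and the running sum forward, and multiply the result by $J$.

For small $c$, this shows that all the functions $\sum_i\pm\phi_i$ lie in $\mathcal G^-$. Hence $w(\mathcal G^-)\ge\sum_i\mathbb E|\mathbb W(\phi_i)|\ge c\sqrt J$. Dudley's bound and (D1) supply the upper estimate in
$$c\sqrt{S_n}\le w(\mathcal G^-)\le w(\mathcal G)\le w(\mathcal G^+)\le C\sqrt{S_nD_n\log n}. \tag{10}$$
The bounds on $\kappa_n$ follow.

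Write $e=(2,4,\lceil n^{\gamma/2}\rceil)$ and $\varphi(\mathsf a)=\log\{w(\mathcal N_p(\mathsf a))/(c\sqrt{S_n})\}$. By (10), $0\le\varphi\le C\log D_n$ on $\mathcal A_n\pm e$. At most a fraction $C/D_n$ of the box $\mathcal A_n+e$ lies outside $\mathcal A_n-e$. Cancelling the common terms gives
$$\frac1{|\mathcal A_n|}\sum_{\mathsf a\in\mathcal A_n}\{\varphi(\mathsf a+e)-\varphi(\mathsf a-e)\}\le\frac{C\log D_n}{D_n}.$$
Each summand is nonnegative because the classes are nested. Markov's inequality at level $\log(1+\eta_n)$ completes the proof. ∎

### C.2 Orthogonal copies and transport

**Lemma C.1.** *Let $|f|\le B$.*

*(i) There are odd maps $\mathsf C_1,\dots,\mathsf C_k:\mathcal G^-\to\mathcal G$, independent of $f$, whose ranges are mutually orthogonal in $L^2(dz)$ and satisfy*
$$w(\mathsf C_j\mathcal G^-,v_f)\ge\{V(f)^{1/2}-Ck^{-\alpha/2}\}\,w(\mathcal G^-).$$

*(ii) $w(\mathcal G,v_f)\le\{V(f)^{1/2}+Ck^{-\alpha/2}\}\,w(\mathcal G^+)$.*

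*Proof of (i).* Split $[0,1]$ into $k$ equal intervals. We use four ingredients.

- $\Lambda$ is the continuous sawtooth that maps each interval affinely onto $[0,1]$. It acts on vectors coordinatewise.
- $\chi_1,\dots,\chi_k$ are the Walsh functions of $z_1$. They are orthonormal and equal to $\pm1$ on each interval.
- $\phi(t)=\min\{1,kt,k(1-t)\}$ for $t\in[0,1]$.
- $\Theta u$ replaces $u_1$ by $(u_1-1/k)/(1-2/k)$, clipped to $[0,1]$, and keeps the other coordinates.

Let $\Gamma(s,t)=\tfrac12(|s+Bt|-|s-Bt|)$. This function is odd in each argument and satisfies $|\Gamma(s,t)|\le|s|$. Also $\Gamma(s,1)=s$ for $|s|\le B$. For $g\in\mathcal G^-$, put $\widetilde g(u)=\Gamma\{g(\Theta u),\phi(u_1)\}$ and
$$(\mathsf C_jg)(z)=\Gamma\big\{g(\Theta\Lambda z),\ \chi_j(z_1)\phi(\Lambda z_1)\big\}=\chi_j(z_1)\,\widetilde g(\Lambda z).$$

We first check that $\mathsf C_jg\in\mathcal G$. The function $\chi_j\cdot(\phi\circ\Lambda)$ is continuous, because $\phi\circ\Lambda$ vanishes wherever $\chi_j$ jumps. The coordinates of $\Theta\Lambda z$ and the function $1+\chi_j\cdot(\phi\circ\Lambda)$ are thus nonnegative, univariate, and piecewise linear, with $O(k)$ pieces and slopes $O(k^2)$. Two hidden layers compute them.

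Feed $\Theta\Lambda z$ into the unchanged layers of $g$. Two extra units carry $1+\chi_j\cdot(\phi\circ\Lambda)$ and the constant $1$. One further hidden layer holds $g+B\ge0$, and another holds the four hinges of $\Gamma$. In total this adds $4$ to the depth and $O(k+D_n)\le n^{\gamma/2}$ parameters, and the width is at most $W$. The new weights are $O(k^2)\le\mathcal B_n$, and the output is bounded by $B$ on $\mathbb R^p$.

On each of the $k$ slabs defined by the intervals for $z_1$, the map $\Lambda$ pushes normalized Lebesgue measure to Lebesgue measure on the cube. Therefore
$$\int(\mathsf C_jg)(\mathsf C_lg')=\Big(\int\chi_j\chi_l\Big)\Big(\int\widetilde g\,\widetilde g'\Big)=0\qquad(j\ne l).$$

Almost every $u$ has exactly one preimage under $\Lambda$ in each of the $k^p$ grid cubes. The average of $v_f$ over these preimages is at least $V(f)-Ck^{-\alpha}$. Moreover $\widetilde g=g\circ\Theta$ on the slab $1/k\le u_1\le1-1/k$, which $\Theta$ maps affinely onto the cube. Hence
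$$\int(\mathsf C_jg-\mathsf C_jg')^2v_f\ \ge\ \{V(f)-Ck^{-\alpha}\}_+\,(1-2/k)\int(g-g')^2 .$$
The Sudakov–Fernique inequality gives (i).

*Proof of (ii).* For each grid cube $Q$, let $v_Q=\max_Qv_f+1/k$. Put $v^+=k^{-p}\sum_Qv_Q\le V(f)+Ck^{-\alpha}$. Choose disjoint intervals $I_Q\subset[0,1]$ of lengths $(1-1/k)k^{-p}v_Q/v^+$, separated by gaps of length $k^{-p-1}$.

Define $\pi(z)=\pi_0(z_1)+k^{-1}(0,z_2,\dots,z_p)$, with $\pi_0$ chosen so that $\pi$ maps $I_Q\times[0,1]^{p-1}$ affinely onto $Q$. Interpolate $\pi_0$ linearly across the gaps and keep it constant after the last interval. Then $\pi$ takes values in the cube, and $\pi_0$ has $O(k^p)$ pieces with slopes $O(k^{p+1})$. Two hidden layers compute $\pi$, so $g\circ\pi\in\mathcal G^+$ for all $g\in\mathcal G$ by (9). Finally,
$$\int(g\circ\pi-g'\circ\pi)^2\ge\sum_Q|I_Q|\,k^p\int_Q(g-g')^2\ge\frac{1-1/k}{v^+}\int(g-g')^2v_f .$$
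Sudakov–Fernique gives (ii). ∎

### C.3 Gaussian approximation and concentration

**Lemma C.2.** *For every symmetric $\mathcal V\subseteq\mathcal G$ and every $|f|\le B$,*
$$-C\Delta_n\le\mathbb E\widehat{\mathcal L}_{\mathcal V}(f)-n^{-1/2}w(\mathcal V,v_f)\le B\,R(f)+C\Delta_n .$$

*Proof.* Replace $\mathcal V$ by a symmetric $n^{-3}$-net. Both terms change by $O(n^{-2})$, the second by Dudley's bound and (D1). By symmetry we may drop the absolute value in $\widehat{\mathcal L}_{\mathcal V}$.

Let $\mu_g=\int m_fg$, and let $\vartheta_i$ be the score of observation $i$. With independent signs $\epsilon_i$ and standard normal variables $N_i$, define vectors indexed by $g$:
$$\xi_{i,g}=\vartheta_ig(Z_i)+\epsilon_i\mu_g,\qquad \xi'_{i,g}=\mu_g+N_i\vartheta_ig(Z_i).$$
They have the same first and second moments, and their maximum norms have bounded third moments. The expected maximum of $n^{-1}\sum_i\xi_i$ differs from $\mathbb E\widehat{\mathcal L}_{\mathcal V}(f)$ by $O(n^{-1/2})$.

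The function $\Phi(x)=\theta^{-1}\log\sum_ge^{\theta x_g}$ is within $H/\theta$ of $\max_gx_g$. Its third derivative in a direction $u$ is $\theta^2$ times a third central moment of the entries of $u$, so it is at most $8\theta^2\|u\|_\infty^3$ in absolute value. Exchange $\xi_i$ for $\xi_i'$ one index at a time and expand $\Phi$ to third order. The expected maxima of the two averages then differ by at most $2H/\theta+C\theta^2/n^2$. With $\theta=(Hn^2)^{1/3}$, this is $O\{(H/n)^{2/3}\}$.

Given the data, $n^{-1}\sum_i\xi'_i$ is Gaussian. Compare it with the vector $\mu_g+n^{-1/2}\mathbb W(g\sqrt{v_f})$. The means agree, and the increment variances differ by at most
$$n^{-1}\max_{g,g'}\big|(P_n-P)\{\vartheta_f^2(g-g')^2\}\big|.$$
Symmetrization, the maximal inequality for finite classes, and $\mathbb E\bar\psi(Y)^4\le C$ bound the expectation of this quantity by $Cn^{-1}\sqrt{H/n}$. By (D3) and Jensen's inequality, the expected maxima differ by $O\{(H/n)^{3/4}\}$.

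Thus $\mathbb E\widehat{\mathcal L}_{\mathcal V}(f)$ is within $C\Delta_n$ of the value at $t=1$ of
$$t\mapsto\mathbb E\max_g\big\{t\mu_g+n^{-1/2}\mathbb W(g\sqrt{v_f})\big\}.$$
This function is convex, and it is even because $\mathcal V$ is symmetric. It is therefore smallest at $t=0$, which gives the lower bound. The upper bound follows from $|\mu_g|\le B\,R(f)$. ∎

**Lemma C.3.** *Let $\mathcal V$ be a symmetric subset of the convex hull of $\mathcal G$ with $\sup_{g\in\mathcal V}\int g^2\le r^2$. For $|f|\le B$ and $0<x\le2H$,*
$$\mathbb P\Big(\mathcal E\cap\Big\{\big|\widehat{\mathcal L}_{\mathcal V}(f)-\mathbb E\widehat{\mathcal L}_{\mathcal V}(f)\big|>C\big(r\sqrt{x/n}+\Delta_n\big)\Big\}\Big)\le Ce^{-x}.$$

*Proof.* Replace $\vartheta_i$ by $\vartheta_i^\circ=\vartheta_i\mathbf 1\{\bar\psi(Y_i)\le\log n\}$. This changes nothing on $\mathcal E$ and changes the expectation by $O(1/n)$. Symmetrization and contraction give
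$$\mathbb E\sup_{g\in\mathcal V}\sum_i\{\vartheta_i^\circ g(Z_i)\}^2\le Cnr^2+C\log n\ \mathbb E\sup_{g\in\mathcal V}\Big|\sum_i\epsilon_i\vartheta_i^\circ g(Z_i)\Big|\le Cnr^2+C\sqrt{nH}\log n .$$
The last step bounds the supremum over $\mathcal V$ by the supremum over $\mathcal G$ and uses the net. By (D4), outside an event of probability $Ce^{-x}$ the deviation is at most $Cr\sqrt{x/n}+C(H/n)^{3/4}\log n$. The second term is $O(\Delta_n)$. ∎

### C.4 Proof of Theorem 4.1

(a) Let $\overline{\mathcal G}=\{k^{-1}\sum_{j\le k}\mathsf C_jg_j:g_1,\dots,g_k\in\mathcal G^-\}$. The $g_j$ vary independently over a symmetric class, so
$$\widehat{\mathcal L}(f)\ \ge\ \frac1k\sum_{j\le k}\widehat{\mathcal L}_{\mathsf C_j\mathcal G^-}(f)=\widehat{\mathcal L}_{\overline{\mathcal G}}(f).$$
Apply Lemmas C.2 and C.1(i) to each summand. This gives
$$\mathbb E\widehat{\mathcal L}_{\overline{\mathcal G}}(f)\ge n^{-1/2}w(\mathcal G^-)\{V(f)^{1/2}-Ck^{-\alpha/2}\}-C\Delta_n .$$

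By orthogonality, every $g\in\overline{\mathcal G}$ has $\int g^2\le B^2/k$. Apply Lemma C.3 with $r=B/\sqrt k$ and $x=2H$, and take a union bound over the net of $\mathcal F$. With probability at least $1-C/n$, for all $f\in\mathcal F$,
$$\widehat{\mathcal L}(f)\ge n^{-1/2}w(\mathcal G^-)\{V(f)^{1/2}-Ck^{-\alpha/2}\}-C\big\{\sqrt{H/(nk)}+\Delta_n\big\}.$$
Regularity gives $\kappa_n/(1+\eta_n)\le n^{-1/2}w(\mathcal G^-)\le\kappa_n$. Now use (9), $\varepsilon_n\le\kappa_n$, $n^{-c_0}\le\eta_n$, and $V(f)\le C$.

(b) Apply Lemma C.3 with $\mathcal V=\mathcal G$, $r=B$, and $x=\log n$. Then apply Lemmas C.2 and C.1(ii). With probability at least $1-C/n$,
$$\widehat{\mathcal L}(f^\circ)\le n^{-1/2}w(\mathcal G^+)\{V(f^\circ)^{1/2}+Ck^{-\alpha/2}\}+B\,R(f^\circ)+C\Delta_n .$$
Conclude with $w(\mathcal G^+)\le(1+\eta_n)w(\mathcal G)$ and (9).

(c) Truncate as in Lemma C.3 and apply Hoeffding's inequality on the product of the two nets. With probability at least $1-C/n$,
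$$\sup_{f\in\mathcal F,\,g\in\mathcal G}|(P_n-P)(\vartheta_fg)|\le C\sqrt{H/n}\,\log n .$$
For each $z_0$ in the cube, the bump $g(z)=B(1-k\|z-z_0\|_1)_+$ lies in $\mathcal G$ and has integral at least $ck^{-p}$. Since $m_f$ is Hölder,
$$|m_f(z_0)|\le Ck^{-\alpha}+Ck^p\Big|\int m_fg\Big|\le Ck^{-\alpha}+Ck^p\big\{\widehat{\mathcal L}(f)+\sqrt{H/n}\,\log n\big\}.$$
Integrate over $z_0$, and use (9) and $\kappa_n\le C\sqrt{H/n}$. This part does not use regularity. ∎

### C.5 Proofs of Lemma 4.2 and Theorem 4.2

*Proof of Lemma 4.2.* The first claim follows from (D2), because the score is Lipschitz and $n^{-\gamma\zeta/d_{\max}}=\varepsilon_n$.

For the second, note that (4) makes the density $p_X$ Hölder and bounded. The map
$$\Psi(x,t)=\int\psi(y-t)\rho(y,x,\cdot)\,dy\in L^1(dz)$$
is bounded, $\alpha$-Hölder in $x$, and Lipschitz in $t$. Let $\nu_x$ be the law of $A$ given $X=x$, chosen arbitrarily where $p_X=0$. Feasibility means $\iint\Psi(x,t)\,\nu_x(dt)\,dx=0$.

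Put $J=\lfloor cn^{\gamma/(d+1)}\rfloor$. Split $[0,1]^d$ into cubes of side $1/J$, and split each cube into $J$ equal slabs. On the $i$th slab of a cube, let $f$ equal the $(i-\frac12)/J$ quantile of the Lebesgue average of $\nu_x$ over that cube. The uniform law on these $J$ values is within Wasserstein distance $2B/J$ of the average. Hence
$$\Big\|\int\Psi\{x,f(x)\}\,dx-\iint\Psi(x,t)\,\nu_x(dt)\,dx\Big\|_{L^1}\le CJ^{-\alpha}\le C\varepsilon_n. \tag{11}$$

Replace each slab indicator by $\{\sum_{l\le d}\phi_l(x_l)-d+1\}_+$, where $\phi_l$ is a trapezoid of height one, supported on the $l$th side, with ramps of length $J^{-3}$. This changes $f$ on a set of measure $O(1/J)$. After division by $J^3$, the result is a network with $O(J^{d+1})$ units and as many bounded parameters. For small $c$ we obtain $f_n\in\mathcal F$ satisfying (11), so $R(f_n)=O(\varepsilon_n)$.

The same estimate applies with $\varphi(x,t)p_X(x)$ in place of $\Psi$, for any Lipschitz $\varphi$. Thus $f_n\to\nu$. ∎

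*Proof of Theorem 4.2.* Let $\varphi(x,t)$ be measurable in $x$ and continuous in $t$, with $\sup_t|\varphi|\in L^1(P_X)$. Then $\nu\mapsto\int\varphi\,d\nu$ is continuous on $\mathcal Y$, because jointly continuous functions are dense in $L^1(P_X;C[-B,B])$. Consequently $V$ is continuous, and $R(\nu)=\sup_{|g|\le1}\mathbb E\{\psi(Y-A)g(Z)\}$ is lower semicontinuous.

Let $f_n$ reach $\nu^\circ$. Lemma 4.1 gives $R(f_n)=o(\kappa_n)$. By Theorem 4.1(b),
$$\widehat{\mathcal L}(\widehat f)\le\widehat{\mathcal L}(f_n)+o_P(\kappa_n)\le\kappa_n\{V(\nu^\circ)^{1/2}+o_P(1)\}. \tag{12}$$
Parts (a) and (c) of that theorem now prove claim 1.

Let $V^*$ be the value of (2). As $\epsilon\downarrow0$, the compact sets $\{R\le\epsilon,\ V\le V^*+\epsilon\}$ decrease to $\mathcal Y^*$. They eventually lie in any given neighborhood of $\mathcal Y^*$. Claim 1 with $\nu^\circ\in\mathcal Y^*$ therefore gives $\operatorname{dist}(\widehat f,\mathcal Y^*)\to0$ in probability.

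In particular, an exact minimizer has $V(\widehat f)\to V^*$ in probability. Theorem 4.1(a) then yields $\min\widehat{\mathcal L}\ge\kappa_n\{\sqrt{V^*}-o_P(1)\}$. By (12), any sequence that reaches an element of $\mathcal Y^*$ is a near-minimizer. This proves claim 2. For claim 3, take $\varphi(x,t)=\{t-f^\dagger(x)\}^2$. ∎

### C.6 Proofs for the mean score

*Proof of Theorem 4.3.* For a randomized curve $\nu$, put $\bar f(X)=\mathbb E(A\mid X)$. Then $\nu$ is feasible if and only if $\bar f\in\mathcal I$, and
$$V(\nu)=\mathbb E\operatorname{Var}(Y\mid X)+\|\mathbb E(Y\mid X)-\bar f\|_2^2+\mathbb E\operatorname{Var}(A\mid X).$$
So $\mathcal Y^*=\{f^\dagger\}$, and part 1 follows from Theorem 4.2.

For part 2, (D2) gives $f^\circ\in\mathcal F$ with $R(f^\circ)\le\|f^\circ-f_0\|_\infty\le C\varepsilon_nn^{-c_1}$. Let $\delta=\widehat f-f_0$. On the event of Theorem 4.1, the inequality $\widehat{\mathcal L}(\widehat f)\le\widehat{\mathcal L}(f^\circ)$ gives
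$$\|\delta\|_2^2-2\langle b,\delta\rangle=V(\widehat f)-V(f_0)\le C(\eta_n+n^{-c_1}). \tag{13}$$
It also gives $\widehat{\mathcal L}(\widehat f)\le C\kappa_n$. The last display in the proof of Theorem 4.1(c) then yields
$$R(\widehat f)\le Ck^{-\alpha}+Ck^p\sqrt{H/n}\,\log n\le Cn^{-2c_0}.$$
Here we used $k^{-\alpha}\asymp n^{-8c_0}$, $k^p\le Cn^{(1-\gamma)/4}$, and $c_0\le(1-\gamma)/64$. Since $|T\delta|\le2B$, we get $\|T\delta\|_2^2\le2B\,R(\widehat f)\le Cn^{-2c_0}$.

For every $g\in L^2(P_Z)$,
$$2\langle b,\delta\rangle\le\tfrac12\|\delta\|_2^2+2\|b-T^*g\|_2^2+2\|g\|_2\|T\delta\|_2 .$$
Inserting this into (13) proves (5).

For part 3, take $g=\sum_{j\le J}\sigma_j^{-1}\langle b,u_j\rangle v_j$ with $J=\lfloor\{c_0\log n/(2c_2)\}^{1/a}\rfloor$. Then $\|b-T^*g\|_2\le CJ^{-\beta}$ and $\|g\|_2\le Cn^{c_0/2}$. ∎

*Proof of Proposition 4.1.* The net of $\mathcal F$ now has log-cardinality $O(n^{\gamma'}\log^3n)$, where $\gamma'=d_{\max}/(d_{\max}+2\zeta')<\gamma$. Apply Lemmas C.2 and C.3 directly to $\mathcal G$, with $r=B$ and $x=Cn^{\gamma'}\log^3n$. The resulting errors are $o(\kappa_n)$ uniformly over the net.

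Compare $\widehat f$ with the approximant of $f_0$ from (D2), and use (14) below to pass between nearby curves. Together with Theorem 4.1(c), this gives
$$w(\mathcal G,v_{\widehat f})\le w(\mathcal G,v_{f_0})+o_P\{w(\mathcal G)\},\qquad R(\widehat f)=o_P(1).$$
It suffices to show that no deterministic subsequence $f_n=f_0+\delta_n$ with these two properties has $\|\delta_n\|_2\ge\epsilon>0$.

Every weak-$*$ limit point of $\delta_n$ in $L^\infty$ is annihilated by $T$. Hence $\delta_n\to0$ weak-$*$. In the identity
$$v_{f_n}(z)-v_{f_0}(z)=\iint\delta_n^2\rho\,dy\,dx-2\iint\{y-f_0(x)\}\delta_n\rho\,dy\,dx,$$
the last term tends to zero pointwise, and then uniformly by equicontinuity. The first term on the right is bounded below by a positive constant, by the density assumption.

Thus $v_{f_n}\ge v_{f_0}+c$ for large $n$. Since $v_{f_n}\le C$, we also have $v_{f_0}\le(1-c')v_{f_n}$ for some $c'>0$. By (D3),
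$$w(\mathcal G,v_{f_n})-w(\mathcal G,v_{f_0})\ge(1-\sqrt{1-c'})\sqrt c\;w(\mathcal G),$$
which is a contradiction. ∎

*Proof of Proposition 5.1.* Let $\Phi$ be the matrix of the orthonormal trigonometric functions $\phi_j$ evaluated at the $X_i$. Let $\Pi$ be the projection onto the $2J+1$ instrument columns, and put $Q=\Phi^\top\Pi\Phi$. This matrix is almost surely invertible, because the determinant of the cross-moment matrix is a nonzero analytic function of the sample.

At least $J$ basis functions have frequency above $J/2$. For each of them,
$$\mathbb EQ_{jj}\le2(2J+1)+n\|T\phi_j\|_\infty^2\le CJ .$$
With probability at least $1/2$, the principal submatrix on $J$ such indices has trace at most $2CJ^2$. By interlacing, $Q$ then has at least $J/2$ eigenvalues no larger than $4CJ$.

Given $(Z_i,N_i)_{i\le n}$, the fitted coefficient vector is Gaussian with covariance $Q^{-1}$. By Anderson's inequality, its squared distance from the Fourier coefficients of $f_0$ stochastically dominates $\chi^2_{\lfloor J/2\rfloor}/(4CJ)$ on that event. The claim follows because $p_X$ is bounded away from zero. ∎

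### C.7 Proof of Theorem 4.4

Put $m(t)=\mathbb E\psi(U-t)$ and $q(t)=\mathbb E\psi(U-t)^2$. Both are twice continuously differentiable, with $m'<0$ and $m(0)=0$. If a bounded $f$ solves (1), then $T\{m(f-f_0)\}=0$. Bounded completeness gives $f=f_0$.

Let $\lambda=q'(0)/m'(0)$ and $\ell(t)=q(t)-q(0)-\lambda m(t)$, so that $\ell(0)=\ell'(0)=0$. Every feasible $\nu$ has $\mathbb E\,m\{A-f_0(X)\}=0$. Therefore
$$V(\nu)-V(f_0)=\mathbb E\,\ell\{A-f_0(X)\}.$$

*Recovery.* Suppose $\ell(t)>0$ for all $t\ne0$. Then $\mathcal Y^*=\{f_0\}$, and Lemma 4.2 and Theorem 4.2 give consistency.

*Escape.* Suppose $\ell''(0)<0$. Choose small $t_1<0<t_2$ with $\ell(t_i)<0$ and $\|f_0+t_i\|_\infty<B$. Choose probabilities $\pi_1,\pi_2$ with $\pi_1m(t_1)+\pi_2m(t_2)=0$. The curve $\nu^\circ$ that takes the value $f_0(X)+t_i$ with probability $\pi_i$ is feasible, and $V(\nu^\circ)<V(f_0)$.

This curve is reachable. Let $s_n(x_1)$ be a square wave with period of order $1/n$ that equals $t_i$ on a fraction $\pi_i$ of each period. Then $f_0+s_n\to\nu^\circ$. Also $R(f_0+s_n)=O(1/n)$, because $m(s_n)$ averages to zero over each period and the density of $(X,Z)$ is Lipschitz. A composition of $O(\log n)$ tent maps followed by one steep ramp agrees with $s_n$ outside a set of measure $O(1/n)$. Adding the approximant of $f_0$ from (D2) and clipping gives the required element of $\mathcal F$.

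By Theorem 4.2, $R(\widehat f)=o_P(1)$ and $V(\widehat f)\le V(\nu^\circ)+o_P(1)$. If $\widehat f$ did not escape, there would be a compact $\mathcal U$ and functions $|f_j|\le B$ with
$$R(f_j)\to0,\qquad \limsup_jV(f_j)\le V(\nu^\circ),\qquad \inf_{f\in\mathcal U}\|f_j-f\|_2\to0 .$$
A subsequence would converge in $L^2$ to a solution of (1), that is, to $f_0$. This would force $V(f_0)\le V(\nu^\circ)$, a contradiction.

*Quantile score.* Here $m'=-p_h$, and (6) gives $q=\tau(1-\tau)+(2\tau-1)m-hp_h$. Hence
$$\ell'(t)=h\,p_h(t)\big\{(\log p_h)'(0)-(\log p_h)'(t)\big\},\qquad \ell''(0)=-h\,p_h(0)\,(\log p_h)''(0).$$
The second identity gives the escape claim.

The density $p_h$ is positive and real analytic, because $G'$ has a bounded holomorphic extension to a strip. If $p_h$ is log-concave, then $(\log p_h)'$ is nonincreasing, analytic, and nonconstant. It is therefore strictly decreasing, and $\ell(t)>0$ for $t\ne0$.

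*Expectile score.* The condition $m(0)=0$ reads $\tau\mathbb EU_+=(1-\tau)\mathbb EU_-$. Differentiation gives
$$m'(0)=-2\mathbb E\omega_\tau(U),\qquad m''(0)=2(2\tau-1)p_U(0),$$
$$q'(0)=-8(2\tau-1)\tau\,\mathbb EU_+,\qquad q''(0)=8\mathbb E\omega_\tau(U)^2 .$$
So $\ell''(0)<0$ is exactly condition (7).

Finally, let $U_0$ be Gaussian with $\tau$-expectile zero. Let $U$ be an equal mixture of $U_0$ and $\epsilon U_0$. Then $\mathbb E\psi(U)=0$ by positive homogeneity. For $\tau\ne1/2$, the left side of (7) is at least $c/\epsilon$, while the right side is at most one. Thus (7) holds for small $\epsilon$. ∎

## D Auxiliary results

**(D1) Entropy** (Feng et al., 2024, Lemma 20). For $0<\delta\le1$, the uniform $\delta$-covering number of $\mathcal N_r(W,D,S)$ has logarithm at most $CSD\log(\mathcal B_nWD/\delta)$.

**(D2) Approximation** (Feng et al., 2024, Theorem 5). A function $f\in\mathcal H^s$ can be approximated uniformly to order $\epsilon$ by a ReLU network of depth $O(\log(1/\epsilon))$ and size $O(\epsilon^{-d/s}\log(1/\epsilon))$, with width and parameter bound $O(\epsilon^{-d/s})$. If $|f|\le B$, take $\epsilon$ to be a large multiple of $n^{-\gamma s/d}$ and clip the output. This gives $f^\circ\in\mathcal F$ that uses at most half of each budget in (3) and has $\|f^\circ-f\|_\infty\le Cn^{-\gamma s/d_{\max}}$.

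**(D3) Gaussian comparison.** Consider two Gaussian vectors of length $M$ with equal means. If every increment variance of the first is at most that of the second, then so is its expected maximum (Sudakov–Fernique). If the increment variances differ by at most $\delta$, the expected maxima differ by at most $\sqrt{\delta\log M}$ (Chatterjee, 2005).

It follows that $w(\mathcal V,v)$ is monotone in $v$. It is also homogeneous of degree $1/2$. It is subadditive, because the process for $v+v'$ has the law of a sum of independent processes for $v$ and $v'$. Hence
$$|w(\mathcal V,v)-w(\mathcal V,v')|\le\|v-v'\|_\infty^{1/2}\,w(\mathcal V). \tag{14}$$

**(D4) Concentration** (Talagrand, 1996, Theorem 1.4). Let $O_1,\dots,O_n$ be independent, and let $\varphi$ range over a separable class of functions bounded by $M$. Put $\mathsf Z=\sup_\varphi\sum_i\varphi(O_i)$ and $\Sigma=\mathbb E\sup_\varphi\sum_i\varphi(O_i)^2$. Then, for a universal $C$ and all $x>0$,
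$$\mathbb P\big\{|\mathsf Z-\mathbb E\mathsf Z|>C(\sqrt{\Sigma x}+Mx)\big\}\le Ce^{-x}.$$
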